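# Optimal Error Bounds for Gaussian Process Regression under Bounded Support Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety certificates built on Gaussian process regression (GPR) are only as sharp as the error bound behind them. For a function of bounded RKHS norm, observed in i.i.d. zero-mean noise with $|v|\le\sigma_v$, Reed, Laurenti and Lahijanian control the noise by Hoeffding's inequality. This treats it like Gaussian noise of standard deviation $\sigma_v$. We add a polynomial correction to the GP mean and prove an explicit error bound that holds for every kernel, sample size and noise distribution in their setting. For i.i.d. inputs and any continuous kernel, we then determine the smallest possible equal-tailed error bound, over all estimators, up to a factor $1+o(1)$. For universal kernels and non-atomic inputs, the effective noise level is exactly $\sigma_v/\pi$. At 95% confidence, the leading noise term of Reed et al. shrinks by a factor of 4.35. We also show that no bound which remains valid for non-identically distributed noise can go below the level $\sigma_v$ in the worst case. The existing GPR bounds for bounded noise are of this kind.

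## 1 Introduction

GPR is widely used to learn the dynamics of systems whose safety must be certified. The noise in such systems is often bounded, with an unknown distribution. Reed, Laurenti and Lahijanian (2025) gave an error bound for this setting. They split the error of the GP mean into a noise-free part and a weighted sum of noise samples, and applied Hoeffding's inequality to the sum. Little can be gained by a finer analysis of that sum, since noise taking the values $\pm\sigma_v$ has standard deviation $\sigma_v$.

In this paper we estimate the sum and subtract it. Because the samples share one distribution, nonlinear functions of the residuals can serve as control variates. The remaining error is governed by the inverse Fisher information of the noise, which bounded support keeps below $\sigma_v^2/\pi^2$. The difficulty is to certify this gain from finite data, for every noise distribution, when the GP may converge arbitrarily slowly. We do so by evaluating the polar form of a polynomial at the residuals of several independent GPs.

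Our contributions are:

- (i) a finite-sample error bound for the corrected mean (Theorem 1);
- (ii) a version that is never larger than the bound of Reed et al. and asymptotically replaces $\sigma_v$ by $\sigma_v/\pi$ (Theorem 2 and Corollary 1);
- (iii) the exact asymptotic minimax bound, and a proof that bounds of the earlier kind cannot match this gain (Theorems 3 and 4).

**Related Works.** Abbasi-Yadkori (2013), Chowdhury and Gopalan (2017) and Fiedler et al. (2021) bound the GPR error under sub-Gaussian noise. Vakili et al. (2021), Reed et al. (2025) and Molodchyk et al. (2025) treat the noise term separately. Teutsch et al. (2026) make such bounds uniform in the input and add a Bernstein version. Scharnhorst et al. (2021) and Lahr et al. (2026) compute optimal deterministic bounds. None of these arguments needs the noise samples to have the same distribution.

For Gaussian noise, optimal intervals are described by a modulus of continuity (Donoho 1994; Armstrong and Kolesár 2018). Our benchmark is a modulus of that type.

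Attaining the Fisher information of an unknown noise distribution goes back to Stone (1975) and Bickel (1982). Newey (1988) and Im and Schmidt (2008) use moment conditions on residuals for this purpose in linear regression, and our control variate follows their idea. The closest nonparametric result we know is the adaptive local likelihood estimator of Linton and Xiao (2007). These works give limit distributions under a fixed noise law, whereas a certificate must hold at finite sample size for all laws. Gupta et al. (2023) and Compton and Valiant (2025) give finite-sample rates for a single location parameter. Removing bias with several independent sample splits appears in Newey and Robins (2018) and Koltchinskii and Li (2023).

## 2 Setup and Background

We observe $y_i=f(x_i)+v_i$ for $i=1,\dots,m$. The inputs lie in a compact set $X\subset\mathbb R^d$. They are fixed, or independent of the noise and conditioned upon.

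**Assumption 1.** The kernel $\kappa$ is continuous and positive semi-definite, and $f$ lies in its reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$ with $\|f\|_\kappa\le B$. The $v_i$ are i.i.d. with an unknown law $P\in\mathcal P$, where $\mathcal P$ is the set of zero-mean laws on $[-\sigma_v,\sigma_v]$. The constants $B,\sigma_v>0$ are known.

Let $\mathcal X$ and $Y$ be the vectors of inputs and outputs. For a parameter $\sigma_n>0$, put $G=(K_{\mathcal X,\mathcal X}+\sigma_n^2I)^{-1}$ and $W_x=GK_{\mathcal X,x}$. The GP mean and variance are
$$\mu_D(x)=W_x^TY,\qquad \sigma_D^2(x)=\kappa(x,x)-K_{x,\mathcal X}GK_{\mathcal X,x}.$$
For $w\in\mathbb R^m$, let $b_x(w)=\|\kappa(\cdot,x)-\sum_iw_i\kappa(\cdot,x_i)\|_\kappa$. It is standard that
$$|w^Tf(\mathcal X)-f(x)|\le B\,b_x(w),\qquad \sigma_D^2(x)=\min_w\{b_x(w)^2+\sigma_n^2\|w\|^2\},\tag{1}$$
with the minimum attained at $W_x$. Unmarked norms are Euclidean or operator norms. For functions of the noise, $\|\cdot\|_\infty$ is the maximum modulus on $[-\sigma_v,\sigma_v]$.

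An interval $[L,U]$ computed from the data is **$\delta$-valid** at $x$ if
$$\mathbb P(f(x)<L)\le\delta/2\quad\text{and}\quad\mathbb P(f(x)>U)\le\delta/2$$
for every $f$ and $P$ allowed by Assumption 1. Let $\Phi$ be the standard normal distribution function. We write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_{\delta/2}$.

### 2.1 Existing Error Bounds

**Lemma 1** (Reed et al. 2025, Lemma 3 and Theorem 1). *Let $c^*=\min_{\|\mathcal V\|_\infty\le\sigma_v}(Y-\mathcal V)^TG(Y-\mathcal V)$. Then $|W_x^Tf(\mathcal X)-f(x)|\le\sigma_D(x)\sqrt{B^2-c^*}$ always, and with probability at least $1-\delta$,*
$$|\mu_D(x)-f(x)|\le\sigma_D(x)\sqrt{B^2-c^*}+\sigma_v\|W_x\|\sqrt{2\ln(2/\delta)}.$$

Hoeffding's inequality bounds each tail by $\delta/2$, so this interval is $\delta$-valid. Teutsch et al. (2026) use $B\,b_x(W_x)$ as the first term. We keep the better of the two:
$$\beta(x)=\min\{\sigma_D(x)\sqrt{B^2-c^*},\;B\,b_x(W_x)\}.$$

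### 2.2 Fisher Information of Bounded Noise

For $P\in\mathcal P$, define
$$s_P^2=\mathbb E_Pv^2,\qquad\tau_P^2=\inf\{\mathbb E_P\psi(v)^2:\ \psi\in C^1,\ \mathbb E_P\psi'(v)=1\}.$$
The choice $\psi(v)=v$ gives $\tau_P\le s_P$. The following facts are classical.

**Lemma 2.** *We have $\tau_P>0$ if and only if $P$ has a density $p$ that is absolutely continuous on $\mathbb R$ and satisfies $I(P)=\int p'^2/p<\infty$. In that case $\tau_P^2=1/I(P)$. Moreover, $\tau_P\le\sigma_v/\pi$ for all $P\in\mathcal P$, with equality for the law $P_*$ with density $\sigma_v^{-1}\cos^2(\pi v/2\sigma_v)$.*

The first two statements are in Huber (1981, Section 4.4). The last is Wirtinger's inequality for $\sqrt p\in H^1_0(-\sigma_v,\sigma_v)$, since $I(P)=4\int((\sqrt p)')^2$.

## 3 Optimal Bounded Support Error Bounds

### 3.1 Probabilistic Error Bounds

The idea is as follows. Write the weights as $w_i=\bar w+u_i$ with $\sum u_i=0$, and let $g(v)=v-\psi(v)$. Then
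$$\sum w_iv_i-\sum u_ig(v_i)=\bar w\sum v_i+\sum u_i\psi(v_i).$$
The right side has mean zero, and its second sum has variance $\|u\|^2\operatorname{Var}\psi(v)$. The $v_i$ are not observed. However, if $\mathbb E\psi'=1$, then replacing them by residuals inside $g$ has no first-order effect on average.

**Blocks.** Fix $\delta\in(0,1)$ and $\delta_0\in(0,\delta/8)$, and put $\gamma=\ln(1/\delta_0)>2$. Without using the outputs, partition the indices into $S_0,S_1,\dots,S_k,T$, with $k\ge1$ and $S_0,T$ nonempty. Let $S=\bigcup_lS_l$ and $n=|T|$.

Let $\mu_l$ be the GP mean fitted on $S_l$ with noise parameter $\sigma_v/B$. Let $C_l$ be its $m\times m$ posterior covariance matrix at all the inputs. Define
$$\rho=B\sqrt\gamma\,\max_{l,i}[C_l]_{ii}^{1/2},\qquad\Lambda=B\sqrt\gamma\,\max_l\|C_l\|^{1/2},\qquad\zeta=e\Big(\rho+2\sigma_v\sqrt{\gamma/|S_0|}\Big).$$

**Calibration.** Clip the residuals $y_i-\mu_0(x_i)$, $i\in S_0$, to $[-\sigma_v,\sigma_v]$. Let $\hat P$ be their empirical law and $\hat{\mathbb E}$ the expectation under it. Let $\mathcal E$ be the event that the 1-Wasserstein distance $d_W(\hat P,P)$ is at most $\zeta$. A polynomial $\psi$ is *admissible* if $\deg\psi\le k$ and $\hat{\mathbb E}\psi'=1$.

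**Corrected mean.** For $g(v)=v-\psi(v)=\sum_jg_jv^j$, the polar form of $g$ is
$$\tilde g(r_1,\dots,r_k)=\sum_{j=0}^kg_j\binom kj^{-1}\sum_{A\subset\{1,\dots,k\},\,|A|=j}\ \prod_{l\in A}r_l .$$
It is affine in each argument and satisfies $\tilde g(v,\dots,v)=g(v)$.

For $w\in\mathbb R^m$, let $w_S$ and $w_T$ be its restrictions to $S$ and $T$, padded with zeros. Put $\bar w=n^{-1}\sum_{i\in T}w_i$ and $u=(w_i-\bar w)_{i\in T}$. The corrected mean is
$$\hat\mu(x)=w^TY-\sum_{i\in T}u_i\,\tilde g\big(y_i-\mu_1(x_i),\dots,y_i-\mu_k(x_i)\big).\tag{2}$$
The vector $w_S$ is fixed in advance. The vector $w_T$ and the admissible $\psi$ may be any measurable functions of the outputs in $S_0$. For $w=W_x$, the first term is the usual GP mean.

The next lemma bounds the cost of using residuals in place of the noise.

**Lemma 3.** *Let*
$$R=\sum_{i\in T}u_i\big[\tilde g(y_i-\mu_1(x_i),\dots,y_i-\mu_k(x_i))-g(v_i)\big],$$
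$$\Gamma=\Lambda\zeta\|g''\|_\infty+2\sqrt\gamma\,\rho\|g'\|_\infty+\Lambda\sum_{j=2}^k\frac{\rho^{j-1}}{j!}\|g^{(j)}\|_\infty .$$
*Then $\mathbb P(\mathcal E)\ge1-\delta_0$. Conditionally on any outputs in $S_0$ for which $\mathcal E$ holds, $|R|\le e\Gamma\|u\|$ with probability at least $1-\delta_0$.*

A termwise Taylor bound would give $\|u\|_1$ here, which can be $\sqrt m$ times larger than $\|u\|$. Avoiding that loss is what lets us treat every kernel.

**Theorem 1** (Corrected Probabilistic RKHS Error). *Let Assumption 1 hold and put $\alpha=\delta/2-4\delta_0$. Define*
$$V=\big(\hat{\mathbb E}\psi^2+2\zeta\|\psi\psi'\|_\infty\big)\|u\|^2+\big(\hat{\mathbb E}v^2+2\zeta\sigma_v\big)n\bar w^2,\qquad M=\sigma_v|\bar w|+2\|\psi\|_\infty\|u\|_\infty,$$
$$q=\min\Big\{z_\alpha\sqrt V+\frac M{\delta_0},\ \ \sqrt{2V\ln(1/\alpha)}+\frac M3\ln(1/\alpha)\Big\},$$
$$r(w,\psi)=q+e\Gamma\|u\|+\sigma_v\sqrt{2\gamma}\,\|w_S\|.$$
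*Then, for each choice of sign,*
$$\mathbb P\Big(\mathcal E\text{ fails, or }\pm\big(\hat\mu(x)-w^Tf(\mathcal X)\big)>r(w,\psi)\Big)\le\delta/2.\tag{3}$$
*Hence $\hat\mu(x)\pm\big(B\,b_x(w)+r(w,\psi)\big)$ is $\delta$-valid. For $w=W_x$, the term $B\,b_x(w)$ may be replaced by $\beta(x)$.*

The proofs are in Appendices A.1 and A.2.

Every term of $r$ is computable, and $r$ may be minimized over $\psi$ and $w_T$ at no cost in confidence. The function $r$ depends on the outputs only through $\hat P$. By (3), we may also replace the minimized radius by its supremum over all laws $\hat P$ within distance $\zeta$ of $\mathcal P$. We call this supremum the *a priori radius*, since it depends on the inputs alone.

### 3.2 Size of the Bounds

We now let $m\to\infty$ with $\kappa,B,\sigma_v,\sigma_n$ fixed.

**Assumption 2.** With $\sigma_D$ computed for the noise parameter $\sigma_v/B$,
$$\ell:=\frac1m+\frac{B^2}{\sigma_v^2}\max_i\sigma_D^2(x_i)\longrightarrow0 .$$

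No rate is required. Call $x$ *regular* if for every $\eta>0$ there is $h\in\mathcal H_\kappa$ with $h(x)=0$ and $\limsup_m m^{-1}\sum_i(h(x_i)-1)^2<\eta^2$.

**Lemma 4.** *For i.i.d. inputs from any distribution on $X$, Assumption 2 holds almost surely. If, in addition, $\mathcal H_\kappa$ is dense in $C(X)$ and the input distribution has no atom at $x$, then $x$ is almost surely regular. At a regular point, uniformly in $w$,*
$$|\mathbf 1^Tw|/\sqrt m=o\big(\|w\|+b_x(w)\big).\tag{4}$$

The density condition holds for the squared exponential and Matérn kernels. From now on we take
$$N=\lfloor(25\ell)^{-1/3}\rfloor,\qquad k=\lfloor\sqrt N\rfloor,\qquad\delta_0=\delta/(9N^{1/4}),$$
and use the partition in the next lemma. Put $\lambda=\sigma_v^2/B^2$ and $Q(h)=\lambda\|h\|_\kappa^2+\sum_{i=1}^mh(x_i)^2$.

**Lemma 5.** *Every $h\in\mathcal H_\kappa$ satisfies $h(x_i)^2\le\ell Q(h)$ for all $i$. For small enough $\ell$, there is a partition, determined by the inputs, such that*
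$$|S_0|\ge N^2,\qquad|S|\le\frac{3m}{\sqrt N},\qquad\rho\le\frac{\sigma_v\sqrt\gamma}N,\qquad\Lambda\le\sigma_v\sqrt{2\gamma N},$$
*and $\sum_{i\in S}h(x_i)^2\le5Q(h)/\sqrt N$ for all $h\in\mathcal H_\kappa$.*

For $\tau,s\ge0$, define
$$\Sigma_{\tau,s}=\tau^2\Big(I-\frac{\mathbf 1\mathbf 1^T}m\Big)+s^2\,\frac{\mathbf 1\mathbf 1^T}m,\qquad\|w\|_{\tau,s}=\sqrt{w^T\Sigma_{\tau,s}w}.$$
The matrix $\Sigma_{\tau_P,s_P}$ is the effective noise covariance after correction. It retains the full variance in the constant direction, because a common offset of $f$ is identified through the condition $\mathbb Ev=0$.

**Theorem 2** (Noise Term of the Corrected GP). *Let Assumptions 1 and 2 hold. Let $\delta\le1/2$, possibly depending on $m$, satisfy $\ln(1/\delta)\le\ell^{-1/12}$. Take $w=W_x$ and minimize $r$ over admissible $\psi$. Then, uniformly in $x$ and $f$:*

*(a) The a priori radius $\bar r(x)$ satisfies*
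$$\bar r(x)\le z\,\|W_x\|_{\sigma_v/\pi,\,\sigma_v}+o\big(z\sigma_D(x)\big).$$

*(b) For each fixed $P\in\mathcal P$, on the event $\mathcal E$, whose probability tends to one,*
$$r(W_x,\psi)\le z\,\|W_x\|_{\tau_P,s_P}+o\big(z\sigma_D(x)\big).$$

The proofs are in Appendices A.3 to A.5.

**Corollary 1** (Improvement of Lemma 1). *Use $\hat\mu(x)$ if $\bar r(x)$ is defined and smaller than $\sigma_v\|W_x\|\sqrt{2\ln(2/\delta)}$, and use $\mu_D(x)$ otherwise. Let $\epsilon(x,\delta)$ be $\beta(x)$ plus the corresponding noise term. For every $m$, the resulting interval is $\delta$-valid and no wider than that of Lemma 1. At a regular point, under the conditions of Theorem 2,*
$$\boxed{\ \epsilon(x,\delta)\le\sigma_D(x)\sqrt{B^2-c^*}+\frac{\sigma_v}{\pi}\,\|W_x\|\,z_{\delta/2}+o\big(z_{\delta/2}\,\sigma_D(x)\big).\ }$$

*Proof.* The choice between the two intervals does not use the outputs, so it preserves validity. We have $\|w\|_{\tau,s}\le\tau\|w\|+s|\mathbf 1^Tw|/\sqrt m$. Also, $\|W_x\|+b_x(W_x)=O(\sigma_D(x))$ by (1). Now apply (4) and Theorem 2(a). ∎

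### 3.3 Optimality

For $\tau,s>0$, define
$$\omega_x(\tau,s)=\min_w\big\{B\,b_x(w)+z\|w\|_{\tau,s}\big\}=\max\big\{h(x):\|h\|_\kappa\le B,\ h(\mathcal X)^T\Sigma_{\tau,s}^{-1}h(\mathcal X)\le z^2\big\}.\tag{5}$$
The equality follows from the minimax theorem, because $B\,b_x(w)$ is the maximum of $h(x)-w^Th(\mathcal X)$ over the weakly compact ball $\|h\|_\kappa\le B$. The function $\omega_x$ is nondecreasing in both arguments, and $\omega_x(c\tau,cs)\le c\,\omega_x(\tau,s)$ for $c\ge1$.

Let $\epsilon^*(x,\delta)$ be the infimum of the numbers $\epsilon$ for which some estimator, plus or minus $\epsilon$, is $\delta$-valid.

**Theorem 3** (Exact Minimax Error Bound). *Let Assumptions 1 and 2 hold, and fix $x$ and $\delta\in(0,1/2]$. Then*
$$\epsilon^*(x,\delta)=(1+o(1))\sup_{P\in\mathcal P,\ \tau_P>0}\omega_x(\tau_P,s_P).$$
*If $x$ is regular, this becomes*
$$\epsilon^*(x,\delta)=(1+o(1))\min_w\Big\{B\,b_x(w)+\frac{\sigma_v}\pi\,z_{\delta/2}\,\|w\|\Big\}.$$
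*The bound is attained by (2), with $w_S=0$ and $(w_T,\psi)$ minimizing $B\,b_x(w)+r(w,\psi)$. For each fixed $P$ with $\tau_P>0$, this minimum is at most $(1+o(1))\,\omega_x(\tau_P,s_P)$ on $\mathcal E$.*

The lower bound comes from the next result, which also covers intervals of data-dependent width.

**Theorem 4** (Lower Bounds). *Let Assumptions 1 and 2 hold. Fix $x$, $P\in\mathcal P$ and $\delta,\eta\in(0,1)$, and take any sequence of $\delta$-valid intervals $[L,U]$. Then*
$$\liminf_{m\to\infty}\ \sup_{\|f\|_\kappa\le B}\mathbb P_{f,P}\Big(\frac{U-L}2\ge(1-\eta)\,\omega\Big)\ \ge\ \Phi(z)-\Phi((1-2\eta)z)>0$$
*in each of the following cases.*

*(a) $\tau_P>0$ and $\omega=\omega_x(\tau_P,s_P)$.*

*(b) The intervals remain $\delta$-valid for independent noise with possibly different laws in $\mathcal P$; the support of $P$ lies in $(-\sigma_v,\sigma_v)$; $s_P>0$; and $\omega=\omega_x(s_P,s_P)$.*

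The proofs are in Appendices A.6 and A.7.

**Remark 1.** Part (a) shows that our width is optimal at each noise law of finite information. Part (b) applies to all the GPR bounds in the first paragraph of Related Works. Take $P$ uniform on $\{\pm(1-\theta)\sigma_v\}$ and let $\theta\downarrow0$. Their worst-case half-width is then at least $(1-o(1))\,\omega_x(\sigma_v,\sigma_v)$, however they are tuned.

**Remark 2.** An interval with total error probability $\delta<1/2$, split in any way between the tails, is $2\delta$-valid. Dropping the equal-tail requirement can therefore gain at most a factor $z_{\delta/2}/z_\delta$ asymptotically. This factor is about $1.19$ at $\delta=0.05$ and tends to $1$ as $\delta\to0$.

**Remark 3.** The gain is asymptotic. The lower-order terms in Theorem 1 are not optimized, and $m$ may need to be very large before the correction wins in Corollary 1. Lemma 5 is an existence statement, and we give no fast algorithm for its partition. Theorem 1 holds for any partition, including a random one.

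## 4 Application to Safety of Control Systems

The barrier certificates of Reed et al. for $\mathbf x(t+1)=f(\mathbf x(t))+\mathbf v$ use an enclosure of $f$ on each region of a partition $X_1,\dots,X_J$ of the safe set. Such uses call for bounds that hold at all states simultaneously, which pointwise bounds alone do not give (Teutsch et al. 2026). The usual covering argument supplies them.

Choose $c_j\in X_j$. For each coordinate $f^{(i)}$, with norm bound $B_i$, let $\hat f^{(i)}_j$ and $\epsilon^{(i)}_j$ be the estimate and bound of Corollary 1 at $c_j$, at level $\delta/(dJ)$.

**Proposition 1.** *With probability at least $1-\delta$, for all $i$, $j$ and $x\in X_j$,*
$$|f^{(i)}(x)-\hat f_j^{(i)}|\le\epsilon_j^{(i)}+B_i\,\|\kappa(\cdot,x)-\kappa(\cdot,c_j)\|_\kappa .$$

*Proof.* Take a union bound over $(i,j)$, and apply the Cauchy–Schwarz inequality to $f^{(i)}(x)-f^{(i)}(c_j)$. ∎

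Suppose $\kappa$ is Lipschitz and the inputs form a regular grid in a cube. Averaging over a subcube of side $t$ in (1) gives $\ell=O(t+1/(mt^d))$, so $\ell=O(m^{-1/(d+1)})$. Theorem 2 then allows $J$ to be any fixed power of $m$, which makes the last term smaller than any prescribed power of $1/m$. The reduced noise term therefore carries over to simultaneous enclosures.

## 5 Examples

**Noise distributions.** At a regular point with $\delta=0.05$, the noise term is at most $c\,\sigma_v\|W_x\|+o(\sigma_D(x))$, with $c$ as follows. The last two rows use Theorem 2(b), and the procedure is not told the distribution.

| Bound | Noise | $c$ |
|---|---|---|
| Lemma 1 | any | 2.716 |
| Corollary 1 | any | 0.624 |
| Theorem 2(b) | density $\propto(\sigma_v^2-v^2)^2$, where $I(P)=10/\sigma_v^2$ | 0.620 |
| Theorem 2(b) | uniform, truncated Gaussian or discrete, where $\tau_P=0$ | 0 |

**Periodic Matérn kernel.** Let $\kappa(x,x')=\sum_{j\in\mathbb Z}(1+j^2)^{-b}\cos(2\pi j(x-x'))$ on $[0,1]$, with $b>1/2$. Take $x_i=i/m$ and $x=1$. This point is regular, since $\mathcal H_\kappa$ contains all smooth periodic functions.

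The Gram matrix is circulant. Its eigenvalues are $ma_j$ for $-m/2<j\le m/2$, where $a_j=(1+j^2)^{-b}+O(m^{-2b})$. With $t=\sigma_n^2/m$ and $a=1-1/(2b)$,
$$\sigma_D^2(x)=\sum_j\frac{ta_j}{t+a_j}\sim t^{a}\int_{\mathbb R}\frac{dy}{1+|y|^{2b}} .$$
The same holds at every input, so Assumption 2 is satisfied. By (1) and (5),
$$\omega_x(\tau,\tau)^2=\inf_{\sigma_n>0}\sigma_D^2(x)\,\big(B^2+z^2\tau^2/\sigma_n^2\big).$$
Since $\sigma_D^2$ increases and $\sigma_D^2/\sigma_n^2$ decreases in $\sigma_n$, the limit passes through the infimum. Thus $\omega_x(\tau,\tau)\sim C(z\tau)^am^{-a/2}$, with $C$ depending only on $b$ and $B$.

The whole bound, including its noise-free part, is therefore asymptotically $\pi^a$ times smaller than the best worst-case bound of the earlier kind. For the periodic Matérn-5/2 kernel ($b=3$), this factor is about $2.60$.

**Affine kernel.** Let $\kappa(x,x')=1+xx'$, with inputs of empirical mean $0$ and variance $1$. For large $m$, (5) gives $\omega_x(\tau,s)=z\sqrt{(s^2+x^2\tau^2)/m}$. At $x=0$, Theorem 3 yields $\epsilon^*\sim z\sigma_v/\sqrt m$. So the factor $\pi$ can be lost at points that are not regular, and the general formula is needed there.

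## 6 Conclusion

We have determined the asymptotically optimal error bound for kernel regression under i.i.d. bounded noise, and attained it by an interval that is valid at every sample size. At regular points, noise supported on $[-\sigma_v,\sigma_v]$ costs as much in the worst case as Gaussian noise of standard deviation $\sigma_v/\pi$. Sharper lower-order terms, and inputs chosen by feedback, remain to be studied.

## A Appendix: Proofs

### A.1 Proof of Lemma 3

For a constant $c$, independent centered variables $\xi_i$ and $\gamma>2$, iterating Rio (2009, Proposition 2.1) gives
$$\Big\|c+\sum\xi_i\Big\|_{L^\gamma}^2\le c^2+(\gamma-1)\sum\|\xi_i\|_{L^\gamma}^2.\tag{6}$$
For any random vector $Z$, Minkowski's inequality in $L^{\gamma/2}$ gives
$$\Big\|\Big(\sum u_i^2Z_i^2\Big)^{1/2}\Big\|_{L^\gamma}\le\|u\|\max_i\|Z_i\|_{L^\gamma}.\tag{7}$$

*Errors of the block GPs.* Let $\Delta^{(l)}=f(\mathcal X)-\mu_l(\mathcal X)$. Fix $a\in\mathbb R^m$ and write $a^T\mu_l(\mathcal X)=\sum_{j\in S_l}c_jy_j$. Put $h_a=\sum_ia_i\kappa(\cdot,x_i)-\sum_{j\in S_l}c_j\kappa(\cdot,x_j)$. With $\lambda=\sigma_v^2/B^2$, direct expansion gives
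$$a^T\Delta^{(l)}=\langle f,h_a\rangle_\kappa-\sum_{j\in S_l}c_jv_j,\qquad a^TC_la=\|h_a\|_\kappa^2+\lambda\|c\|^2 .$$
By (6), $\|a^T\Delta^{(l)}\|_{L^\gamma}^2\le\gamma B^2a^TC_la$. In particular,
$$\|\Delta_i^{(l)}\|_{L^\gamma}\le\rho,\qquad\|a^T\Delta^{(l)}\|_{L^\gamma}\le\Lambda\|a\|.\tag{8}$$

*The event $\mathcal E$.* Let $F$ be the distribution function of $P$, and $F_0$ the empirical distribution function of $(v_i)_{i\in S_0}$. Each clipped residual is within $|\Delta_i^{(0)}|$ of $v_i$. Therefore
$$d_W(\hat P,P)\le\frac1{|S_0|}\sum_{i\in S_0}|\Delta_i^{(0)}|+\int_{-\sigma_v}^{\sigma_v}|F_0-F| .$$
By (6), (8) and Minkowski's inequality, the right side has $L^\gamma$ norm at most $\zeta/e$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le e^{-\gamma}=\delta_0$.

*The remainder.* Condition on the outputs in $S_0$, and assume $\mathcal E$ holds. Then $u$ and $g$ are fixed. Since $\hat{\mathbb E}g'=0$, we have $|\mathbb E_Pg'|\le\zeta\|g''\|_\infty$. The vectors $\Delta^{(1)},\dots,\Delta^{(k)}$ and $(v_i)_{i\in T}$ are independent.

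Put $d_j=(k-j)!/k!$. Checking on monomials shows that
$$\tilde g(v+t_1,\dots,v+t_k)=\sum_{A\subset\{1,\dots,k\}}d_{|A|}\,g^{(|A|)}(v)\prod_{l\in A}t_l .$$
Apply this with $y_i-\mu_l(x_i)=v_i+\Delta_i^{(l)}$. Center the terms with $|A|=1$, and group the rest by the largest element of $A$. This gives $R=R_0+\sum_{l=1}^k(a^{(l)})^T\Delta^{(l)}$, where
$$R_0=\sum_{i\in T}u_i\Big(\frac1k\sum_{l=1}^k\Delta_i^{(l)}\Big)\big(g'(v_i)-\mathbb E_Pg'\big),$$
$$a_i^{(l)}=u_i\Big[\frac{\mathbb E_Pg'}k+\sum_{\max A=l,\ |A|\ge2}d_{|A|}\,g^{(|A|)}(v_i)\prod_{l'\in A\setminus\{l\}}\Delta_i^{(l')}\Big]\quad(i\in T),$$
and $a_i^{(l)}=0$ for $i\in S$.

Apply (6) conditionally on the $\Delta^{(l)}$, and then (7) and (8). We obtain
$$\|R_0\|_{L^\gamma}\le2\sqrt\gamma\,\rho\|g'\|_\infty\|u\|.$$

The vector $a^{(l)}$ is independent of $\Delta^{(l)}$. Apply (8) conditionally on $a^{(l)}$, and then (7). The $L^\gamma$ norm of a product of independent factors is the product of their norms, so
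$$\|(a^{(l)})^T\Delta^{(l)}\|_{L^\gamma}\le\Lambda\|u\|\Big[\frac{\zeta\|g''\|_\infty}k+\sum_{\max A=l,\ |A|\ge2}d_{|A|}\|g^{(|A|)}\|_\infty\,\rho^{|A|-1}\Big].$$
Summing over $l$ and using $\binom kjd_j=1/j!$ gives $\|R\|_{L^\gamma}\le\Gamma\|u\|$. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

Since $\sum_{i\in T}u_i=0$,
$$\hat\mu(x)-w^Tf(\mathcal X)=\sum_{i\in S}w_iv_i+\sum_{i\in T}\xi_i-R,\qquad\xi_i=\bar wv_i+u_i\big(\psi(v_i)-\mathbb E_P\psi\big).$$
We treat the upper tail. The lower tail is identical.

As $w_S$ is fixed, Hoeffding's inequality shows that the first sum exceeds $\sigma_v\sqrt{2\gamma}\|w_S\|$ with probability at most $\delta_0$.

Now condition on the outputs in $S_0$, and assume $\mathcal E$ holds. The $\xi_i$ are independent and centered, with $|\xi_i|\le M$. The covariance terms in their variances cancel in the sum because $\sum u_i=0$. Thus
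$$V_0:=\sum_{i\in T}\operatorname{Var}\xi_i=n\bar w^2s_P^2+\|u\|^2\operatorname{Var}_P\psi\le V .$$
The inequality uses $d_W(\hat P,P)\le\zeta$ and the Lipschitz constants of $v^2$ and $\psi^2$. We may assume $V_0>0$.

Bernstein's inequality shows that $\sum\xi_i$ exceeds the second expression in $q$ with probability at most $\alpha$.

By Goldstein (2010, Theorem 1.1), the 1-Wasserstein distance between a sum of independent centered variables of total variance $V_0$ and the law $\mathcal N(0,V_0)$ is at most $\sum\mathbb E|\xi_i|^3/V_0$. Here this is at most $M$. So there is a coupling with a standard normal $Z$ such that $\mathbb E|\sum\xi_i-\sqrt{V_0}Z|\le M$. Since $z_\alpha>0$, Markov's inequality shows that $\sum\xi_i$ exceeds the first expression in $q$ with probability at most $\alpha+\delta_0$.

Lemma 3 contributes a further $2\delta_0$. The total failure probability is at most $\alpha+4\delta_0=\delta/2$, which proves (3). The remaining claims follow from (1) and Lemma 1. ∎

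### A.3 Proof of Lemma 4

Fix $\eta>0$. Cover the support of the input distribution by finitely many open balls centered in it, on each of which $\|\kappa(\cdot,x')-\kappa(\cdot,x'')\|_\kappa\le\eta$. Each ball has positive probability, so the smallest number $n_m$ of inputs in a ball tends to infinity almost surely. Uniform weights on a ball in (1) give $\max_i\sigma_D^2(x_i)\le\eta^2+\lambda/n_m$. This proves Assumption 2.

For regularity, approximate $\min\{1,\|\cdot-x\|/t\}$ uniformly by some $h_1\in\mathcal H_\kappa$. Put $h=h_1-h_1(x)\kappa(\cdot,x)/\kappa(x,x)$, where $\kappa(x,x)>0$ by density. For small $t$ and a close approximation, the law of large numbers gives the required bound.

Finally, let $h$ be as in the definition of regularity. For large $m$,
$$|\mathbf 1^Tw|\le|w^T(\mathbf 1-h(\mathcal X))|+|w^Th(\mathcal X)-h(x)|\le\eta\sqrt m\,\|w\|+\|h\|_\kappa\,b_x(w).$$
Since $\eta$ is arbitrary, (4) follows. ∎

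### A.4 Proof of Lemma 5

The Woodbury identity gives the variational formula
$$a^TC_la=\lambda\sup_{h\ne0}\frac{(a^Th(\mathcal X))^2}{\lambda\|h\|_\kappa^2+\sum_{i\in S_l}h(x_i)^2}.\tag{9}$$
The same formula for the full data set gives $h(x_i)^2\le\ell Q(h)$.

We use Marcus, Spielman and Srivastava (2015, Corollary 1.5). It states that if finitely many vectors satisfy $\sum\phi_j\phi_j^T=I$ and $\|\phi_j\|^2\le\ell$, then they can be partitioned into $N$ classes, each with $\|\sum\phi_j\phi_j^T\|\le(N^{-1/2}+\sqrt\ell)^2$. Since $\ell\le1/(25N^3)$, this bound is at most $1/N+1/(2N^2)$.

Equip $\operatorname{span}\{\kappa(\cdot,x_i)\}$ with the inner product defined by $Q$. The evaluations $h\mapsto h(x_i)$ have squared norm at most $\ell$. Write $\lambda\|h\|_\kappa^2$ as a finite sum of squared linear functionals, splitting them into equal copies until they also have squared norm at most $\ell$.

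Apply the cited result to all these functionals. It gives $Q=\sum_{j=1}^NQ_j$ with $Q_j\le(1/N+1/(2N^2))Q$. Subtracting the other $N-1$ forms from $Q$ gives $Q_j\ge Q/(2N)$. Let $A_j$ be the set of data indices in class $j$. Then
$$\sum_{i\in A_j}h(x_i)^2\le\frac2NQ(h),\qquad\lambda\|h\|_\kappa^2+\sum_{i\in A_j}h(x_i)^2\ge\frac{Q(h)}{2N}.\tag{10}$$
Both inequalities extend to all of $\mathcal H_\kappa$, because the component orthogonal to the span vanishes at the inputs.

Let $S_0,\dots,S_k$ be the $k+1$ smallest of the $A_j$. Add at most $N^2$ unused indices to $S_0$, so that $|S_0|\ge N^2$. We have $k+1\le2\sqrt N$ and $N^2/m\le N^2\ell\le1/N$. The stated bounds on $|S|$ and on $\sum_{i\in S}h(x_i)^2$ follow.

Finally, (9) and (10) give $B^2\|C_l\|\le2N\sigma_v^2$ and $B^2[C_l]_{ii}\le2N\ell\sigma_v^2\le\sigma_v^2/N^2$. ∎

### A.5 Proof of Theorem 2

We need two lemmas. The first evaluates the radius for a good polynomial.

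**Lemma 6.** *Assume the conditions of Theorem 2. Fix $\tau,s>0$ and a bounded set $\mathcal K$ of polynomials of bounded degree. Suppose $\psi\in\mathcal K$ is admissible, $\hat{\mathbb E}\psi^2\le\tau^2$ and $\hat{\mathbb E}v^2\le s^2$. Then, uniformly in $x$, $\psi$ and $\hat P$,*

*(i) $r(W_x,\psi)\le z\|W_x\|_{\tau,s}+o(z\sigma_D(x))$;*

*(ii) $\inf_{w_S=0}\{B\,b_x(w)+r(w,\psi)\}\le(1+o(1))\,\omega_x(\tau,s)$.*

*Proof.* We have $z\ge z_{1/4}>0$, $\gamma=O(N^{1/4})$ and $\gamma=O(z^2\ln N)$. Lemma 5 gives $\zeta=O(\sqrt\gamma/N)$ and $\Gamma=O(\gamma/\sqrt N)$, and both tend to zero.

Since $n/m\to1$, the distance between the unit vectors $\mathbf 1_T/\sqrt n$ and $\mathbf 1/\sqrt m$ tends to zero. Hence
$$V\le(1+o(1))\big(\tau^2\|u\|^2+s^2n\bar w^2\big)\le(1+o(1))\|w_T\|_{\tau,s}^2 .$$
Also $M=O(\|w_T\|_\infty)$ and $\alpha=(1-o(1))\delta/2$. We bound $q$ in two cases.

- If $\delta\ge N^{-1/4}$, use its first expression. Here $z_\alpha=(1+o(1))z$ and $1/\delta_0\le9\sqrt N$.
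- If $\delta<N^{-1/4}$, use its second expression. Here $\sqrt{2\ln(1/\alpha)}=(1+o(1))z$ and $\ln(1/\alpha)=O(N^{1/4})$.

In both cases there is $K=O(\sqrt N)$ such that, for all $w$,
$$r(w,\psi)\le(1+o(1))\,z\|w_T\|_{\tau,s}+K\|w_T\|_\infty+O\big(z\sqrt{\ln N}\big)\|w_S\|.\tag{11}$$

(i) Let $h=\sigma_n^{-2}\big(\kappa(\cdot,x)-\sum_i[W_x]_i\kappa(\cdot,x_i)\big)$. Then $h(\mathcal X)=W_x$, and $Q(h)=O(\sigma_D^2(x))$ by (1). Lemma 5 gives
$$\|W_x\|_\infty=O\big(N^{-3/2}\sigma_D(x)\big),\qquad\|(W_x)_S\|=O\big(N^{-1/4}\sigma_D(x)\big).$$
Substitute these bounds and $\|W_x\|=O(\sigma_D(x))$ into (11).

(ii) By (11), it suffices to bound
$$\inf_{w_S=0}\{B\,b_x(w)+z\|w\|_{\tau,s}+K\|w\|_\infty\}.$$
By the minimax theorem, this infimum equals $h(x)$ for some $h$ with $\|h\|_\kappa\le B$ and
$$w^Th(\mathcal X)\le z\|w\|_{\tau,s}+K\|w\|_\infty\quad\text{whenever }w_S=0.\tag{12}$$
Let $w^*=\Sigma_{\tau,s}^{-1}h(\mathcal X)$ and $H=\|w^*\|_{\tau,s}$. Then $(w^*)^Th(\mathcal X)=H^2$ and $Q(h)=O(1+H^2)$.

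We have $w_i^*=\tau^{-2}h(x_i)+(s^{-2}-\tau^{-2})\,m^{-1}\sum_jh(x_j)$. Lemma 5 therefore shows that $K\|w^*\|_\infty$ and $\|w^*_S\|$ are both $o(1+H)$. Taking $w=w^*_T$ in (12) gives
$$H^2\le zH+o\big(z(1+H)\big)+o\big((1+H)^2\big).$$
Since $z$ is bounded away from zero, $H\le(1+o(1))z$. So $h/(1+o(1))$ is feasible in (5), and $h(x)\le(1+o(1))\,\omega_x(\tau,s)$. ∎

The second lemma shows that finitely many polynomials serve all noise laws.

**Lemma 7.** *For each $\theta\in(0,1)$ there are $\zeta_0>0$ and finitely many pairs $(\psi_j,P_j)$, with $\psi_j$ a polynomial, $P_j\in\mathcal P$ and $\tau_{P_j}>0$, such that the following holds. Every law on $[-\sigma_v,\sigma_v]$ within $d_W$-distance $\zeta_0$ of $\mathcal P$ satisfies, for some $j$,*
$$\mathbb E\psi_j'>\frac12,\qquad\frac{\mathbb E\psi_j^2}{(\mathbb E\psi_j')^2}<\frac{\tau_{P_j}^2}{(1-\theta)^2},\qquad\mathbb Ev^2<\frac{s_{P_j}^2}{(1-\theta)^2}.\tag{13}$$

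*Proof.* Given $P\in\mathcal P$, let $P'\in\mathcal P$ be the law of $Z_1+Z_2$, where $Z_1=(1-\theta)v$ and $Z_2=\theta v_*$, with $v\sim P$ and $v_*\sim P_*$ independent. Then $s_{P'}>(1-\theta)s_P$. Stam's (1959) inequality gives
$$\tau_{P'}^2\ge(1-\theta)^2\tau_P^2+\theta^2\sigma_v^2/\pi^2 .$$
We include its proof, which also covers $\tau_P=0$. Suppose $\mathbb E\psi'(Z_1+Z_2)=1$. Then $\psi_1(t)=\mathbb E\psi(t+Z_2)$ and $\psi_2(t)=\mathbb E\psi(Z_1+t)$ satisfy $\mathbb E\psi_i'(Z_i)=1$. By orthogonal projection,
$$\operatorname{Var}\psi(Z_1+Z_2)\ge\operatorname{Var}\psi_1(Z_1)+\operatorname{Var}\psi_2(Z_2).$$
The definition of $\tau$ and Lemma 2 bound the two terms from below as claimed.

Thus $\tau_P<\tau_{P'}/(1-\theta)$. Polynomials are dense in $C^1[-\sigma_v,\sigma_v]$, so $P$ satisfies (13) for some polynomial paired with $P'$. The conditions (13) are open in $d_W$, and $\mathcal P$ is compact. Finitely many of these open sets cover $\mathcal P$, and hence a $\zeta_0$-neighborhood of it. ∎

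*Proof of Theorem 2.* (a) Fix $\theta$. For large $m$, we have $\zeta\le\zeta_0$ and $k\ge\max_j\deg\psi_j$. Every $\hat P$ within $\zeta$ of $\mathcal P$ then satisfies (13) for some $j$. The polynomial $\psi_j/\hat{\mathbb E}\psi_j'$ is admissible and lies in a fixed bounded set.

Apply Lemma 6(i) with $(\tau,s)=(\tau_{P_j},s_{P_j})/(1-\theta)$. Since $\tau_{P_j}\le\sigma_v/\pi$ and $s_{P_j}\le\sigma_v$,
$$\bar r(x)\le\frac z{1-\theta}\|W_x\|_{\sigma_v/\pi,\,\sigma_v}+o(z\sigma_D(x)).$$
As $\|W_x\|=O(\sigma_D(x))$ and $\theta$ is arbitrary, (a) follows.

(b) Fix $\eta>0$. Choose a polynomial $\psi$ with $\mathbb E_P\psi'=1$ and $\mathbb E_P\psi^2<(\tau_P+\eta)^2$. On $\mathcal E$, for large $m$, Lemma 6 applies to $\psi/\hat{\mathbb E}\psi'$ with $(\tau,s)=(\tau_P+\eta,s_P+\eta)$. Use part (i) and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4

Let $\Sigma=\Sigma_{\tau_P,s_P}$ in case (a), and $\Sigma=s_P^2I$ in case (b). Let $h$ be $1-\eta$ times a maximizer in (5), so that $h(x)=(1-\eta)\omega$. Put $t_i=2h(x_i)$, with mean $\bar t$. Then
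$$t^T\Sigma^{-1}t\le4(1-\eta)^2z^2 .$$
So $\|t\|$ and $Q(h)$ are bounded, and $\max_i|t_i|\to0$ by Lemma 5.

Let $\mathbb P_+$ be the law of the data for $f=h$ and noise $P$. We construct an allowed law $\mathbb P_-$ with $f=-h$, and describe both through $Z_i=y_i-h(x_i)$. Under $\mathbb P_+$, the $Z_i$ are i.i.d. with law $P$.

*Alternative in case (a).* Let $p$ be the density of $P$ and $\varphi=-p'/p$. Integration by parts gives $\mathbb E_P\varphi=0$ and $\mathbb E_P[v\varphi]=1$. Hence $a_0=\varphi-v/s_P^2$ is orthogonal to $1$ and $v$ in $L^2(P)$. Given $\theta>0$, choose a polynomial $a$, also orthogonal to $1$ and $v$, with $\|a-a_0\|_{L^2(P)}\le\theta$.

For large $m$, the function $p(1+\bar ta)$ is the density of a law in $\mathcal P$. Use it as the common noise law under $\mathbb P_-$. Then $Z_i$ has density $q_i=[p(1+\bar ta)](\cdot+t_i)$.

Since $\sqrt p\in H^1(\mathbb R)$ and translation is continuous in $L^2$, uniformly in $i$,
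$$\Big\|\sqrt{q_i}-\sqrt p-\tfrac12\chi_i\sqrt p\Big\|_{L^2}=o(|t_i|+|\bar t|),\tag{14}$$
where $\chi_i=-t_i\varphi+\bar ta$.

With $a_0$ in place of $a$, the score $\chi_i$ would be $-(t_i-\bar t)\varphi-\bar tv/s_P^2$. The squared $L^2(P)$ norms of these scores sum to
$$I(P)\sum_i(t_i-\bar t)^2+\frac{m\bar t^2}{s_P^2}=t^T\Sigma^{-1}t .$$
Therefore $H_m:=(\sum_i\mathbb E_P\chi_i^2)^{1/2}\le2(1-\eta)z+\theta\|t\|$.

*Alternative in case (b).* Let the $Z_i$ be independent, with densities $q_i(v)=1-t_iv/s_P^2$ with respect to $P$. The noise $Z_i+t_i$ has mean zero. For large $m$, the $q_i$ are positive and this noise lies in $[-\sigma_v,\sigma_v]$. Equation (14) holds in $L^2(P)$ with $p=1$ and $\chi_i=-t_iv/s_P^2$. Here $H_m\le2(1-\eta)z$.

*The likelihood ratio.* We follow Le Cam's standard expansion. Pass to a subsequence along which $H_m\to H$. Work under $\mathbb P_+$, and put $J_i=2\big(\sqrt{q_i/p}\,(Z_i)-1\big)$. By (14),
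$$\sum_i\mathbb E\big(J_i-\chi_i(Z_i)\big)^2\to0,\qquad\sum_i\mathbb EJ_i=-\sum_i\|\sqrt{q_i}-\sqrt p\|_{L^2}^2\to-\frac{H^2}4 .$$

The $\chi_i$ are combinations of at most two fixed centered functions in $L^2(P)$. Their coefficients tend to zero uniformly and have a bounded sum of squares, so Lindeberg's condition holds. Thus $\sum\chi_i(Z_i)\Rightarrow\mathcal N(0,H^2)$, while $\sum J_i^2\to H^2$ and $\max|J_i|\to0$ in probability. The likelihood ratio $\mathcal L=\prod(1+J_i/2)^2$ therefore satisfies
$$\ln\mathcal L=\sum J_i-\frac14\sum J_i^2+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N(-H^2/2,\,H^2).$$

*Testing.* Let $A=\{L>-h(x)\}$. Validity gives $\mathbb P_-(A)\le\delta/2$. For every $c>0$,
$$\mathbb P_+(A)\le c\,\mathbb P_-(A)+\mathbb E_+(1-c\mathcal L)_+\le c\delta/2+\mathbb E_+(1-c\mathcal L)_+ .$$
With $c=\exp(Hz-H^2/2)$, the right side converges to $\Phi(H-z)$.

Validity also gives $\mathbb P_+(U\ge h(x))\ge\Phi(z)$. If $U\ge h(x)$ and $A$ fails, then $U-L\ge2h(x)$. Hence, along the subsequence,
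$$\liminf\mathbb P_+\big(U-L\ge2(1-\eta)\omega\big)\ge\Phi(z)-\Phi(H-z).$$
Every subsequence has a further subsequence of this kind, with $H\le2(1-\eta)z+O(\theta)$. Letting $\theta\downarrow0$ completes the proof. ∎

### A.7 Proof of Theorem 3

Let $\Omega$ be the supremum in the theorem. Fix $\theta\in(0,1)$, take the laws $P_j$ of Lemma 7, and put $\Omega_\theta=\max_j\omega_x(\tau_{P_j},s_{P_j})$.

Each $P\in\mathcal P$ satisfies (13) for some $j$, so $\tau_P\le\tau_{P_j}/(1-\theta)$ and $s_P\le s_{P_j}/(1-\theta)$. It follows that
$$(1-\theta)\,\Omega\le\Omega_\theta\le\Omega .$$

*Upper bound.* Repeat the proof of Theorem 2(a), using Lemma 6(ii). For every $\hat P$ within $\zeta$ of $\mathcal P$, the minimum of $B\,b_x(w)+r(w,\psi)$ is at most $(1+o(1))\,\Omega_\theta/(1-\theta)$. By (3), this non-random number is the half-width of a $\delta$-valid interval around $\hat\mu(x)$.

The statement for a fixed $P$ follows in the same way from the proof of Theorem 2(b).

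*Lower bound.* Apply Theorem 4(a) to each of the finitely many $P_j$. An inequality between non-random numbers that holds with positive probability holds surely. So $\epsilon^*(x,\delta)\ge(1-o(1))\,\Omega_\theta$.

Letting $\theta\downarrow0$ gives $\epsilon^*(x,\delta)=(1+o(1))\,\Omega$.

*Regular points.* Lemma 2 and the inequality $s_{P_*}\ge\tau_{P_*}=\sigma_v/\pi$ give
$$\omega_x(\sigma_v/\pi,\sigma_v/\pi)\le\Omega\le\omega_x(\sigma_v/\pi,\sigma_v).$$
By (4) and the first expression in (5), the right side is at most $1+o(1)$ times the left side. ∎
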